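# SMOOTH CONTROLS IN PLACE OF A CONSTRAINT QUALIFICATION FOR THE POLYHEDRAL SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether smoothness of the controls can replace the Slater condition in the existence theory of the sweeping process over controlled polyhedra in $\mathbb R^n$. We assume a Hölder error bound with exponent $\theta\in(0,1)$, uniform in time on bounded sets. This allows the polyhedra to lose their interior infinitely often. If the controls are of class $C^s$ with $s\theta>1$, then the truncated polyhedra move absolutely continuously in the Hausdorff metric, the sweeping process has a unique absolutely continuous solution, and the catching-up algorithm converges strongly in $W^{1,1}$. For every $s<1/\theta$ existence can fail. When $s\theta>1$ and $\theta>1/2$, the solution is locally Lipschitzian in the open time interval. When $\theta<1/2$ and the controls are $C^\infty$, it is locally of class $W^{1,p}$ there for all $p<(1-\theta)/(1-2\theta)$, and this bound cannot be raised. On a compact semialgebraic control set with nonempty polyhedra, all sufficiently smooth controls generate trajectories from all feasible initial points if and only if the polyhedron is an inner semicontinuous function of the control.

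**Key words:** sweeping process, controlled polyhedra, Hölder error bounds, Hausdorff metric, semialgebraic geometry, discrete approximations.

**AMS subject classifications:** 49J52, 49J53, 34A60, 49M25, 14P10.

## 1 Introduction

Moreau's sweeping process [11] describes a point dragged by a moving convex set. Colombo, Henrion, Hoang and Mordukhovich [3] studied it as a control system in which the set is a polyhedron with steered facets:

$$\dot x(t)\in-N\big(x(t);C(t)\big)\ \text{ a.e. } t\in[0,T],\qquad x(0)=x_0\in C(0),\tag{1.1}$$

$$C(t)=C\big(u(t),b(t)\big):=\big\{x\in\mathbb R^n\,\big|\ \langle u_i(t),x\rangle\le b_i(t),\ i=1,\dots,m\big\},\qquad\|u_i(t)\|=1.\tag{1.2}$$

Before minimizing a cost, one has to know which controls $(u,b)$ generate a trajectory. According to [3, Corollary 2.2], all absolutely continuous controls do. The proof there treats $m=1$, and the authors later showed that the statement fails for $m=3$ and repaired it under linear independence of the active normals [4, Theorem 2.2 and Example 2.3]. Other qualification conditions appear in [2, 13]. Henrion, Jourani and Mordukhovich [8] proved existence for absolutely continuous controls under the Slater condition at every time. This is equivalent to the positive linear independence condition (PLICQ) used in [3], and it excludes every polyhedron with empty interior.

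The controls, however, are at our disposal, while the degeneracy of the constraints may be imposed by the model. We therefore ask:

*Can the qualification condition be traded for smoothness of the controls, and how many derivatives does it cost?*

We measure degeneracy by a Hölder error bound. Put $\operatorname{res}(t,x):=\max_i[\langle u_i(t),x\rangle-b_i(t)]_+$. For $\theta\in(0,1)$, say that the controls satisfy $(E_\theta)$ if all the sets $C(t)$ are nonempty and for each $R>0$ there is $H_R$ such that

$$\operatorname{dist}\big(x;C(t)\big)\le H_R\operatorname{res}(t,x)^\theta\quad\text{whenever }\|x\|\le R,\ t\in[0,T].\tag{$E_\theta$}$$

The Slater condition gives this estimate with $\theta=1$. For $\theta<1$ the immediate consequence of $(E_\theta)$ is only $\theta$-Hölder continuity in time, to which Moreau's theorem does not apply.

Our answer is that the cost is $1/\theta$ derivatives. Under $(E_\theta)$, controls of class $C^s$ with $s>1/\theta$ generate absolutely continuous trajectories (Theorem 3.3), while for each $s<1/\theta$ the moving set may have no selection of bounded variation (Example 5.1). For $C^\infty$ controls satisfying $(E_\theta)$, the regularity of the trajectory inside $(0,T)$ is as follows.

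| error bound exponent | local regularity of $x(\cdot)$ |
|---|---|
| $\theta>1/2$ | Lipschitzian |
| $\theta=1/2$ | $W^{1,p}$ for all $p<\infty$ |
| $\theta<1/2$ | $W^{1,p}$ for all $p<\frac{1-\theta}{1-2\theta}$, and in general for no $p>\frac{1-\theta}{1-2\theta}$ |

Thus, for such controls, the $W^{1,2}$ framework of [3] survives locally when $\theta>1/3$ and can break down when $\theta<1/3$.

Two earlier lines of work are close to ours. Daniilidis and Drusvyatskiy [5] proved that bounded trajectories have finite length when the moving set is definable in an o-minimal structure. This requires tame dependence on time, which smooth controls do not have. Ghisi and Gobbino [7] and Parusiński and Rainer [12] found how many derivatives make radicals and roots of polynomials absolutely continuous. Their results suggest the threshold $1/\theta$, but they concern finitely many scalar functions. Moreau's theorem requires an integrable bound on the speed of the whole set, which does not follow from bounds on the variation in each direction separately (Example 2.3).

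From Yomdin [14, 15] we borrow the idea of replacing smooth data by Taylor polynomials on short intervals and using uniform bounds from semialgebraic geometry. The main new tool is Lemma 2.1, which compares the normal speeds of two nearby moving polytopes. It loses only a logarithm, and polyhedrality is essential to it. A second ingredient is Lemma 3.2, which shows that feasibility at neighboring times improves the Hölder exponent.

Section 2 gives a criterion for absolute continuity of moving polytopes. Section 3 contains the existence and regularity theorem and the characterization of semialgebraic control sets. Section 4 treats discrete approximations and optimal solutions, Section 5 the sharpness of the exponents, and Section 6 the remaining questions.

Throughout, $\mathbb B$ is the closed unit ball, $d_H$ is the Hausdorff distance, and $h_K$ is the support function of $K$. For compact convex sets, $d_H(K,K')=\max_{\|\nu\|=1}|h_K(\nu)-h_{K'}(\nu)|$. A moving set is *absolutely continuous* if $d_H(K(t),K(t'))\le\int_t^{t'}\sigma$ for some $\sigma\in L^1$ and all $t<t'$. The least such $\sigma$ is its *speed*. For $s=k+a$ with $k$ an integer and $0<a\le1$, we write $C^s$ for $C^{k,a}$. The letter $c$ denotes constants that may change from line to line.

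## 2 Absolute Continuity of Moving Polytopes

In this section we show that a continuous moving set is absolutely continuous if it is well approximated by piecewise semialgebraic polytopes with boundedly many vertices.

A semialgebraic set or map has *complexity* at most $N$ if it, or its graph, is described by at most $N$ polynomial relations of degree at most $N$. We use the following standard facts [1, 6]. The bounds in them depend only on the dimensions and the given complexity, and not on the coefficients.

* **(S1)** Objects defined by a fixed first-order formula from objects of bounded complexity have bounded complexity. A set-valued map of bounded complexity with nonempty values has a selection of bounded complexity.
* **(S2)** A subset of $\mathbb R$ of bounded complexity consists of boundedly many points and intervals. A function of bounded complexity on an interval is $C^1$ and monotone on each of boundedly many open intervals that cover all but boundedly many points.

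In particular, if such a function $f$ takes values in $[a,b]$ and $g\ge0$ is continuous, then

$$\int g\big(f(t)\big)\,|\dot f(t)|\,dt\le c\int_a^bg.\tag{2.1}$$

For an $n\times M$ matrix $X$ with columns $X^l$, let $[X]$ be the convex hull of the columns. Let $\Delta$ be the unit simplex of $\mathbb R^M$. If $X(\cdot)$ is differentiable at $t$, define its *normal speed with tolerance* $\eta\ge0$ by

$$\sigma_\eta[X](t):=\max\Big\{|\langle\nu,\dot X(t)\mu\rangle|\ \Big|\ \|\nu\|=1,\ \mu\in\Delta,\ \langle\nu,X(t)\mu\rangle\ge h_{[X(t)]}(\nu)-\eta\Big\}.$$

It is nondecreasing in $\eta$ and at most $\max_l\|\dot X^l(t)\|$. On an interval where $X$ is $C^1$, the function $h_{[X(t)]}(\nu)=\max_l\langle\nu,X^l(t)\rangle$ is locally Lipschitzian in $t$, and

$$\Big|\frac d{dt}h_{[X(t)]}(\nu)\Big|\le\sigma_\eta[X](t)\quad\text{a.e., for each unit vector }\nu.\tag{2.2}$$

Finally, put $\Psi(\varepsilon):=\varepsilon\log(e+1/\varepsilon)$.

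**Lemma 2.1 (comparison of normal speeds).** *Let $X,Y\colon I\to\mathbb R^{n\times M}$ be semialgebraic maps of complexity at most $N$ on an interval $I$, with columns in $R\mathbb B$. Suppose that $d_H([X(t)],[Y(t)])\le\varepsilon$ on $I$, where $\varepsilon>0$. Then for each $\eta\ge0$ there is a function $r\ge0$ such that*

$$\sigma_\eta[Y]\le\sigma_{\eta+2\varepsilon}[X]+r\ \text{ a.e. on }I,\qquad\int_Ir\le c\,\Psi(\eta+\varepsilon),$$

*where $c$ depends only on $n,M,N,R$.*

**Proof.** By (S1) we can write $Y=XA+E$, where $A$ and $E$ have bounded complexity, the columns of the $M\times M$ matrix $A$ lie in $\Delta$, and those of $E$ lie in $\varepsilon\mathbb B$. Fix a time at which all these maps are differentiable, and let $(\nu,\mu)$ be admissible in the definition of $\sigma_\eta[Y]$. Put

$$d_k:=h_{[X]}(\nu)-\langle\nu,X^k\rangle\in[0,2R],\qquad\eta':=\eta+2\varepsilon.$$

Then

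$$\sum_{k,l}d_kA_{kl}\mu_l=h_{[X]}(\nu)-\langle\nu,Y\mu\rangle+\langle\nu,E\mu\rangle\le\eta'.$$

Hence $(\nu,A\mu)$ is admissible for $\sigma_{\eta'}[X]$. All terms of the sum are nonnegative, so we also get $d_k\mu_l\le\min\{2R,\eta'/A_{kl}\}$ for all $k,l$.

Each column of $\dot A$ has sum zero. Therefore

$$\langle\nu,\dot Y\mu\rangle=\langle\nu,\dot XA\mu\rangle-\sum_{k,l}d_k\dot A_{kl}\mu_l+\langle\nu,\dot E\mu\rangle.$$

This proves the pointwise inequality with

$$r:=\sum_{k,l}|\dot A_{kl}|\min\{2R,\eta'/A_{kl}\}+\sum_l\|\dot E^l\|,$$

which does not depend on $(\nu,\mu)$. Applying (2.1) to the entries of $A$ and $E$ gives

$$\int_Ir\le c\int_0^1\min\{2R,\eta'/a\}\,da+c\varepsilon\le c\,\Psi(\eta+\varepsilon).\qquad\triangle$$

The coefficient of $\sigma_{\eta+2\varepsilon}[X]$ in the lemma is exactly one. This allows us to iterate it through infinitely many scales.

**Theorem 2.2 (absolute continuity from polyhedral approximation).** *Let $K(t)\subset R\mathbb B$ be nonempty compact convex sets depending continuously on $t$ in a compact interval $I_0$. Let $\gamma>1$ and $H,M,N>0$. Suppose that for every $j\ge0$ and each of the $2^j$ dyadic subintervals $I$ of $I_0$ there is a semialgebraic map $X_I\colon I\to\mathbb R^{n\times M}$ of complexity at most $N$, with columns in $R\mathbb B$, such that*

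$$d_H\big([X_I(t)],K(t)\big)\le\varepsilon_j:=H2^{-j\gamma}\quad\text{for }t\in I.\tag{2.3}$$

*Then $K(\cdot)$ is absolutely continuous. If in addition $d_H(K(t),K(t'))\le H|t-t'|^\alpha$ with $\alpha\in(0,1)$, then its speed belongs to $L^p(I_0)$ whenever*

$$1\le p<1+\frac\alpha{1-\alpha}\Big(1-\frac1\gamma\Big).\tag{2.4}$$

*The corresponding norms are bounded in terms of $n,p,|I_0|$ and the constants in the hypotheses.*

**Proof.** Let $X_j$ equal $X_I$ on each dyadic interval $I$ of generation $j$. Put $\eta_j:=8\varepsilon_j$ and $\sigma_j:=\sigma_{\eta_j}[X_j]$. Fix $\beta\in(1/\gamma,1)$, so that $\Psi(\varepsilon)\le c\varepsilon^\beta$ for bounded $\varepsilon$.

We have $d_H([X_j],[X_{j+1}])\le2\varepsilon_j$ and $\eta_{j+1}+4\varepsilon_j\le\eta_j$. Lemma 2.1, applied on each interval of generation $j+1$, gives

$$\sigma_{j+1}\le\sigma_j+r_j\ \text{ a.e.},\qquad\int_{I_0}r_j\le c\,2^j\varepsilon_j^\beta.$$

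Put $\tau_j:=\sum_{i\ge j}r_i$ and $\sigma:=\limsup_j\sigma_j$. Since $\gamma\beta>1$,

$$\sigma\le\sigma_j+\tau_j,\qquad\int_{I_0}\tau_j\le c\,2^{j(1-\gamma\beta)}\quad\text{for all }j.\tag{2.5}$$

Moreover, $\int\sigma_0\le c$ by (2.1), so all the $\sigma_j$ are dominated by the integrable function $\sigma_0+\tau_0$.

Fix $t<t'$ and a unit vector $\nu$. By (S2), at most $c2^j$ points cut $(t,t')$ into intervals on which $X_j$ is $C^1$. On each of them, (2.2), (2.3) and the continuity of $K$ bound the increment of $h_{K(\cdot)}(\nu)$ by $\int\sigma_j+2\varepsilon_j$. Summing and maximizing over $\nu$, we obtain

$$d_H\big(K(t),K(t')\big)\le\int_t^{t'}\sigma_j+c\,2^j\varepsilon_j.$$

Let $j\to\infty$. By Fatou's lemma for dominated sequences, $K$ is absolutely continuous with speed at most $\sigma$.

Now assume the Hölder condition and fix $\lambda\ge1$. By (S1) and (S2), the set $\{\sigma_j>\lambda\}$ is, up to finitely many points, a union of at most $c2^j$ intervals $J$, each contained in a dyadic interval of generation $j$. Apply Lemma 2.1 on such a $J$ with $Y=X_j$ and with the *constant* map $X\equiv X_j(t_0)$, $t_0\in J$. The normal speed of $X$ is zero, and we may take $\varepsilon=2\varepsilon_j+H|J|^\alpha$. This yields

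$$\lambda|J|\le\int_J\sigma_j\le c\big(\varepsilon_j^\beta+|J|^{\alpha\beta}\big).$$

Thus $|J|\le c(\varepsilon_j^\beta/\lambda+\lambda^{-q})$, where $q:=1/(1-\alpha\beta)$. Together with (2.5) and Chebyshev's inequality, this gives

$$|\{\sigma>2\lambda\}|\le c\,2^j\big(2^{-j\gamma\beta}\lambda^{-1}+\lambda^{-q}\big).$$

Choose $j$ so that $2^{j\gamma\beta}\le\lambda^{q-1}<2^{(j+1)\gamma\beta}$. Then

$$|\{\sigma>2\lambda\}|\le c\lambda^{-p_\beta},\qquad p_\beta:=1+(q-1)\Big(1-\frac1{\gamma\beta}\Big).$$

As $\beta\uparrow1$, the number $p_\beta$ tends to the upper bound in (2.4), which completes the proof. $\triangle$

The next example shows that the theorem is specific to polytopes.

**Example 2.3 (curved sets).** Let $1<\gamma<2$, and fill $[0,T)$ with consecutive intervals $J_k$ of length $k^{-2/\gamma}$. On $J_k$, let $K(t)$ be the unit disk with a cap cut off. The depth of the cap first grows from $0$ to $k^{-2}$, then the cap turns through a right angle, and then its depth returns to $0$. These motions can be made semialgebraic with complexity independent of $k$. Put $K(T)=\mathbb B$, so that $K$ is continuous.

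An interval of length $\delta$ meets at most three intervals $J_k$ of length at least $\delta$. Replacing $K(t)$ by the disk on the other $J_k$ causes an error of at most $\delta^\gamma$. So (2.3) holds with semialgebraic convex sets of bounded complexity in place of polytopes. Also, $h_{K(\cdot)}(\nu)$ has variation $O(k^{-2})$ on $J_k$, and hence its total variation is bounded uniformly over unit vectors $\nu$.

However, the turning cap passes through about $k$ disjoint positions, and the corresponding sets are at mutual distance at least $k^{-2}$. The Hausdorff variation on $J_k$ is therefore at least $c/k$ for large $k$, and the total variation is infinite.

## 3 Existence and Regularity of Sweeping Trajectories

We return to the polyhedra (1.2), with controls of class $C^s$, $s>1$, satisfying $(E_\theta)$. Taking $x=0$ in $(E_\theta)$ shows that $R_0:=\sup_t\operatorname{dist}(0;C(t))$ is finite. For $R\ge R_0+1$ put

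$$Q:=[-R,R]^n,\qquad K(t)=K_R(t):=C(t)\cap Q.$$

The first assertion of the next lemma is a version for cubes of the truncation argument in [8, Lemma 2].

**Lemma 3.1 (approximation of truncated polyhedra).** *There is a constant $c$ such that*

$$\operatorname{dist}\big(x;K(t)\big)\le c\operatorname{res}(t,x)^\theta\quad\text{for }x\in Q,\ t\in[0,T].\tag{3.1}$$

*The map $K(\cdot)$ is $\theta$-Hölder continuous, and on every compact subinterval of $[0,T]$ it admits approximations (2.3) with $\gamma=s\theta$.*

**Proof.** Let $x\in Q$, let $y$ be its projection onto $C(t)$, and put $d:=\|x-y\|$. Take $v\in C(t)$ with $\|v\|\le R-1$. The point $y':=(y+dv)/(1+d)$ belongs to $C(t)\cap Q$, and

$$\|y'-y\|\le\frac{d\,(\|v-x\|+d)}{1+d}\le cd.$$

Hence (3.1) follows from $(E_\theta)$. If $x\in K(t)$, then $\operatorname{res}(t',x)\le c|t-t'|$, which gives the Hölder continuity.

On an interval $I$ of length $\delta$, take Taylor polynomials $u_i^I,b_i^I$ of the controls, of degree less than $s$, such that

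$$|\langle u_i^I(t)-u_i(t),x\rangle|+|b_i^I(t)-b_i(t)|\le\zeta:=c\delta^s\quad\text{on }I\times Q.$$

Define $K_I(t):=\{x\in Q\mid\langle u_i^I(t),x\rangle\le b_i^I(t)+\zeta,\ i=1,\dots,m\}$. Then

$$K(t)\subset K_I(t)\subset\{x\in Q\mid\operatorname{res}(t,x)\le2\zeta\},$$

so (3.1) yields $d_H(K_I(t),K(t))\le c\delta^{s\theta}$. The polytope $K_I(t)$ has at most $M=\binom{m+2n}n$ vertices. By (S1), there is a map $X_I$ of complexity bounded in terms of $n,m,s$ with $[X_I(t)]=K_I(t)$. $\triangle$

In the interior of the time interval the exponent $\theta$ improves. As in Glaeser's inequality for nonnegative functions (see [7]), a one-sided condition at neighboring times, here feasibility, restricts the first-order behavior.

**Lemma 3.2 (improved Hölder continuity).** *Let $s\theta>1$ and $0<d<T/2$. If $\theta>1/2$, then $K(\cdot)$ is Lipschitzian on $[d,T-d]$. If $\theta\le1/2$, then it is $\alpha$-Hölder continuous there for every $\alpha\in(0,1)$ with $\alpha\le\theta/(1-\theta)$.*

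**Proof.** Fix $t\in[d,T-d]$, and for $0<|h|\le d$ put

$$\omega(h):=\max_{x\in K(t)}\operatorname{dist}\big(x;K(t+h)\big).$$

It suffices to bound $\omega(h)/|h|$, respectively $\omega(h)/|h|^\alpha$, independently of $t$ and $h$.

Let $|h|\le d/2$ and $x\in K(t)$. Choose $y\in K(t+2h)$ with $\|y-x\|\le\omega(2h)$, and put $z:=(x+y)/2\in Q$. We have

$$\Big\langle\frac{u_i(t)+u_i(t+2h)}2,z\Big\rangle=\frac{\langle u_i(t),x\rangle+\langle u_i(t+2h),y\rangle}2-\frac{\langle u_i(t+2h)-u_i(t),y-x\rangle}4.$$

The second differences of the controls are $O(|h|^{s'})$, where $s':=\min\{s,2\}$. Consequently $\operatorname{res}(t+h,z)\le c(|h|^{s'}+|h|\omega(2h))$, and (3.1) gives

$$\omega(h)\le\tfrac12\omega(2h)+c|h|^{s'\theta}+c|h|^\theta\omega(2h)^\theta.\tag{3.2}$$

We iterate (3.2) starting from the range $d/2<|h|\le d$, where $\omega\le\operatorname{diam}Q$.

If $\theta>1/2$, then $0<s'\theta-1\le2\theta-1$. For $\phi(h):=\omega(h)/|h|$, inequality (3.2) implies

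$$1+\phi(h)\le\big(1+c|h|^{s'\theta-1}\big)\big(1+\phi(2h)\big).$$

The product of these factors over dyadic scales is bounded, and so is $\phi$.

If $\theta\le1/2$, then $s'=2$, $\alpha\le2\theta$ and $\alpha\le\theta(1+\alpha)$. For $\phi(h):=\omega(h)/|h|^\alpha$ we obtain

$$\phi(h)\le2^{\alpha-1}\phi(2h)+c\big(1+\phi(2h)^\theta\big).$$

Since $\alpha<1$ and $\theta<1$, the right-hand side is at most $B$ whenever $\phi(2h)\le B$ and $B$ is large enough. Thus $\phi$ is again bounded. $\triangle$

We use Moreau's theorem [11] (see also [10]) in the following form. If a nonempty compact convex set moves absolutely continuously with speed $\sigma$, then its sweeping process has a unique absolutely continuous solution from each feasible initial point. This solution satisfies $\|\dot x\|\le\sigma$ a.e. and is the uniform limit of the catching-up approximations.

**Theorem 3.3 (existence and regularity under a Hölder error bound).** *Let $\theta\in(0,1)$ and $s>1/\theta$, and let $(u,b)\in C^s([0,T])$ satisfy $(E_\theta)$. Then each $K_R(\cdot)$, $R\ge R_0+1$, is absolutely continuous, and for every $x_0\in C(0)$ problem (1.1) has a unique absolutely continuous solution $x(\cdot)$. Both $\|\dot x\|$ and the speed of $K_R(\cdot)$ belong to:*

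**(i)** *$L^p(0,T)$ for $1\le p<\dfrac{1-1/s}{1-\theta}$;*

**(ii)** *$L^\infty_{\rm loc}(0,T)$, if $\theta>1/2$;*

**(iii)** *$L^p_{\rm loc}(0,T)$ for $1\le p<1+\dfrac{\theta-1/s}{1-2\theta}$, if $\theta\le1/2$. For $\theta=1/2$ this means all finite $p$.*

*The $W^{1,p}$ norm of $x$ in* (i) *is bounded in terms of $n,m,T,s,\theta,p,\|x_0\|$, the $C^s$ norm of the controls and the constants $H_R$.*

**Proof.** By Lemma 3.1, Theorem 2.2 applies to $K_R$ with $\gamma=s\theta$ and $\alpha=\theta$. This gives absolute continuity and (i) for the speed. Assertion (ii) for the speed is contained in Lemma 3.2. For (iii), apply Theorem 2.2 on $[d,T-d]$ with $\alpha=\theta/(1-\theta)$ if $\theta<1/2$, and with $\alpha$ arbitrarily close to $1$ if $\theta=1/2$.

To remove the truncation, we use the continuous-time form of the estimate in [3, (2.5)]. Moreau's theorem for $K_{R_0+1}$ provides an absolutely continuous selection $v(t)\in K_{R_0+1}(t)$. Put

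$$R_1:=\max_t\|v(t)\|+\|x_0-v(0)\|+\int_0^T\|\dot v\|,$$

fix $R>\max\{R_1,R_0+1\}$, and let $x(\cdot)$ solve the sweeping process for $K_R$ with $x(0)=x_0$. Since $v(t)\in K_R(t)$, we have $\langle\dot x,x-v\rangle\le0$. Therefore

$$\frac d{dt}\,\frac12\|x-v\|^2\le\|\dot v\|\,\|x-v\|,$$

and so $\|x(t)\|\le R_1<R$ for all $t$. The trajectory stays in the interior of $Q$, where the normal cones to $K_R(t)$ and $C(t)$ coincide. Hence it solves (1.1), and $\|\dot x\|$ is bounded by the speed of $K_R$.

Uniqueness follows from the monotonicity of the normal cone. The last assertion follows from the dependence of the constants in Theorem 2.2 and Lemma 3.1. $\triangle$

In [3, Theorem 4.4], PLICQ serves to ensure that $C(u_\nu,b_\nu)$ converges to $C(u,b)$ when $(u_\nu,b_\nu)\to(u,b)$, and [3, Example 4.5] shows that this convergence can otherwise fail. On a compact semialgebraic control set, the convergence itself turns out to be the exact condition for solvability with smooth controls.

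**Theorem 3.4 (characterization of control sets).** *Let $W\subset(S^{n-1})^m\times\mathbb R^m$ be compact and semialgebraic, with $C(w)\ne\emptyset$ for all $w\in W$. The following are equivalent:*

**(a)** *The map $C$ is inner semicontinuous on $W$, that is, $\operatorname{dist}(x;C(w_k))\to0$ whenever $w_k\to w$ in $W$ and $x\in C(w)$.*

**(b)** *For some $\theta\in(0,1)$, all controls with values in $W$ satisfy $(E_\theta)$ with common constants $H_R$.*

**(c)** *There is a finite $s$ such that (1.1) has an absolutely continuous solution for every $C^s$ control with values in $W$ and every $x_0\in C(0)$.*

**(d)** *Problem (1.1) has such a solution for every real-analytic control with values in $W$ and every $x_0\in C(0)$.*

**Proof.** Assume (a). Since $C$ also has closed graph, the semialgebraic function $D(w,x):=\operatorname{dist}(x;C(w))$ is continuous on the closed set $W\times\mathbb R^n$. The residual, regarded as a function of $(w,x)$, is continuous and semialgebraic and has the same zeros. By the Łojasiewicz theorem [1, Theorem 2.6.6], we have $D^N=f\cdot\operatorname{res}$ for some positive integer $N$ and some continuous function $f$ on $W\times\mathbb R^n$. As $f$ and the residual are bounded on $W\times R\mathbb B$, (b) holds with $\theta=1/(N+1)$.

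Theorem 3.3 shows that (b) implies (c), and (c) obviously implies (d).

If (a) fails, there are $\bar w\in W$, $\bar x\in C(\bar w)$ and $\varepsilon>0$ such that $\bar w$ lies in the closure of the semialgebraic set $S:=\{w\in W\mid D(w,\bar x)\ge\varepsilon\}$. The analytic curve selection lemma [1, Proposition 8.1.13] gives a real-analytic control with $w(0)=\bar w$ and $w(t)\in S$ for $0<t\le T$. No continuous selection of $C(w(t))$ starts at $\bar x$, so (d) fails. $\triangle$

## 4 Strong Convergence of Discrete Approximations

For $k\in\mathbb N$ put $h:=T/k$ and $t_j:=jh$. The catching-up algorithm is

$$x_0^k:=x_0,\qquad x_{j+1}^k:=\pi_{C(t_{j+1})}(x_j^k),$$

where $\pi$ is the metric projection. Let $x^k(\cdot)$ be the piecewise linear interpolant. We show that the velocities converge strongly, although the Lagrange multipliers of these projections need not be bounded.

**Theorem 4.1 (strong convergence of the catching-up algorithm).** *Under the assumptions of Theorem 3.3, we have $x^k\to x$ in $W^{1,p}(0,T)$ for every $p$ in* (i)*, and in $W^{1,p}_{\rm loc}(0,T)$ for every finite $p$ covered by* (ii) *or* (iii)*. In particular, the convergence holds in $W^{1,2}_{\rm loc}(0,T)$ if also $3\theta>1+1/s$.*

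**Proof.** Take $v,R_1,R$ as in the proof of Theorem 3.3, and let $\sigma$ be the speed of $K=K_R$. Since $\|x_{j+1}^k-v(t_{j+1})\|\le\|x_j^k-v(t_{j+1})\|$, all iterates have norm at most $R_1$. They are thus the catching-up iterates for $K$, and $x^k\to x$ uniformly.

On each mesh interval, $\|\dot x^k\|$ is at most the mean value of $\sigma$. Hence the velocities are bounded in the spaces listed in Theorem 3.3 and converge weakly to $\dot x$ in $L^1$. The ranges of $p$ are open from above, so it suffices to prove convergence in measure.

For each set $B$ of $n$ constraints defining $K(t)$, let $y_B(t)$ be the solution of the corresponding equations, when their matrix is nonsingular. Let $\mathcal B(t)$ be the family of those $B$ for which $y_B(t)$ is defined and lies in $K(t)$. These points are the vertices of $K(t)$, and $\mathcal B(\cdot)$ is a measurable map with finitely many values. Almost every $t\in(0,T)$ has the following properties:

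* it is not a mesh point, and $\dot x(t)$ exists;
* it is a Lebesgue point of $\sigma$;
* it is a density point of $E:=\{t'\mid\mathcal B(t')=\mathcal B(t)\}$.

Fix such a $t$. Let $X$ and $V$ be the matrices with columns $y_B(t)$ and $\dot y_B(t)$, $B\in\mathcal B(t)$. Then

$$d_H\big(K(t+\tau),[X+\tau V]\big)=o(|\tau|).\tag{4.1}$$

Indeed, this is clear when $t+\tau\in E$. For general $\tau$ there is a point of $E$ within $o(|\tau|)$ of $t+\tau$, and the integral of $\sigma$ between these two points is $o(|\tau|)$.

Let $\mu$ be a vector of convex weights with $X\mu=x(t)$. The curves $x(t+\tau)$ and $(X+\tau V)\mu$ satisfy the constraints up to $o(|\tau|)$ for both signs of $\tau$. For every constraint active at $x(t)$, it follows that

$$\langle u_i(t),V\mu\rangle=\dot b_i(t)-\langle\dot u_i(t),x(t)\rangle=\langle u_i(t),\dot x(t)\rangle.$$

The active normals generate the normal cone to a polyhedron, so

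$$\langle w,V\mu\rangle=\langle w,\dot x(t)\rangle\quad\text{whenever }-w\in N\big(x(t);K(t)\big).\tag{4.2}$$

The sequence $\dot x^k(t)$ is bounded because $t$ is a Lebesgue point of $\sigma$. Let $w$ be its limit along a subsequence, and choose $j=j(k)$ with $t\in(t_j,t_{j+1})$. Passing to the limit in $-\dot x^k(t)\in N(x_{j+1}^k;K(t_{j+1}))$ gives $-w\in N(x(t);K(t))$. By (4.1), there are convex weights $\mu_k$ and points $z_k\in K(t_{j+1})$ such that

$$x_j^k=\big(X+(t_j-t)V\big)\mu_k+o(h),\qquad z_k=\big(X+(t_{j+1}-t)V\big)\mu_k+o(h).$$

We may assume that $\mu_k\to\mu$, and then $X\mu=x(t)$. Furthermore,

$$0\le\big\langle\dot x^k(t),z_k-x_{j+1}^k\big\rangle=h\big\langle\dot x^k(t),V\mu_k-\dot x^k(t)\big\rangle+o(h).$$

Dividing by $h$ and using (4.2), we get $\|w\|^2\le\langle w,\dot x(t)\rangle$. Equivalently, $\|w-\dot x(t)\|^2\le\langle\dot x(t),\dot x(t)-w\rangle$. Since $w$ was an arbitrary cluster point,

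$$\big[\|\dot x^k-\dot x\|^2-\langle\dot x,\dot x-\dot x^k\rangle\big]_+\to0\quad\text{a.e.}$$

By Egorov's theorem, there are sets $G$ with complement of arbitrarily small measure on which this convergence is uniform and $\dot x$ is bounded. Weak convergence then gives $\int_G\|\dot x^k-\dot x\|^2\to0$, which proves convergence in measure. $\triangle$

The uniform bound in Theorem 3.3 also yields optimal solutions for the Bolza cost of [3],

$$J[x,u,b]=\varphi\big(x(T)\big)+\int_0^T\ell(t,x,u,b,\dot x,\dot u,\dot b)\,dt.$$

**Corollary 4.2 (stability and existence of optimal solutions).** *Let $W$ and $\theta$ be as in Theorem 3.4(b), and let $s>1/\theta$. Fix $x_0$ and $L$, and suppose that the set $\mathcal U$ of controls $z=(u,b)$ with values in $W$, $\|z\|_{C^s}\le L$ and $x_0\in C(z(0))$ is nonempty. Then the corresponding trajectories satisfy*

$$\|x-x'\|_\infty\le c\,\|z-z'\|_\infty^{\theta/2}\quad\text{for }z,z'\in\mathcal U.$$

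*If $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous and $\ell$ is nonnegative, continuous and convex in $\dot x$, then $J$ attains its minimum over $\mathcal U$.*

**Proof.** The trajectories are bounded in $W^{1,p}$ for some $p>1$. By $(E_\theta)$, each of $x(t)$ and $x'(t)$ lies within $c\|z-z'\|_\infty^\theta$ of the other's polyhedron. Hence

$$\frac d{dt}\|x-x'\|^2\le c\,(\|\dot x\|+\|\dot x'\|)\,\|z-z'\|_\infty^\theta,$$

and integration proves the estimate. The set $\mathcal U$ is compact in $C^1$, so a minimizing sequence has a subsequence converging in $C^1$ to an element of $\mathcal U$. Its trajectories converge uniformly and weakly in $W^{1,p}$. The lower semicontinuity theorem of [9] completes the proof. $\triangle$

## 5 Sharpness of the Exponents

Put $\kappa:=\theta/(1-\theta)$. In both examples the normals have length between $1$ and $2$. Normalizing them affects neither the smoothness of the controls nor $(E_\theta)$.

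**Example 5.1 (fewer than $1/\theta$ derivatives do not suffice).** Let $a,\rho,w\colon[0,1]\to[0,1]$ and $\beta\colon[0,1]\to\mathbb R$ satisfy $|\beta|\le a\rho$ and $\rho\le a^\kappa$. Consider the polygon with five constraints

$$C(t)=\big\{x\in\mathbb R^2\,\big|\ x_2\ge0,\ \ x_2\pm(a(t)x_1-\beta(t))\le w(t),\ \ \pm x_1\le\rho(t)\big\}.\tag{5.1}$$

We first check $(E_\theta)$. Let $x$ have residual $\varepsilon$. Projecting $x$ onto $[-\rho,\rho]\times[0,w]$ moves each coordinate by at most $\varepsilon$ and gives a point $y$ with $y_2+|ay_1-\beta|\le w+3\varepsilon$. If $a=0$, then $y\in C(t)$. Otherwise, move $y_1$ towards $\beta/a\in[-\rho,\rho]$ until the point becomes feasible. The distance traveled is at most

$$\min\{2\rho,3\varepsilon/a\}\le(2\rho)^{1-\theta}(3\varepsilon/a)^\theta\le3\varepsilon^\theta.$$

Thus $\operatorname{dist}(x;C(t))\le2\varepsilon+3\varepsilon^\theta$, and $(E_\theta)$ holds. Note that $w$ may vanish on an arbitrary closed set of times.

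Now let $1<s<1/\theta$. For a large $N$ take

$$\rho=t^N,\qquad a=t^{N/\kappa},\qquad\beta=a\rho\sin(t^{-N})=t^{N/\theta}\sin(t^{-N}),\qquad w=e^{-1/t},$$

all extended by zero at $t=0$. These functions are of class $C^s$ once $N>s$, $N/\kappa>s$ and $N/\theta>s(N+1)$. The last inequality holds for large $N$ precisely because $s\theta<1$. The Slater condition holds at every $t>0$.

Every selection of $C(\cdot)$ satisfies

$$|x_1(t)-t^N\sin(t^{-N})|\le w(t)/a(t)\quad\text{for }t>0.$$

At the times $t_k$ defined by $t_k^{-N}=(k+\frac12)\pi$, the values $t_k^N\sin(t_k^{-N})$ alternate in sign and have size of order $1/k$, while $\sum_kw(t_k)/a(t_k)<\infty$. Hence no selection has bounded variation, and (1.1) has no absolutely continuous solution.

Continuity cannot replace $(E_\theta)$, even for $C^\infty$ controls. In (5.1), drop the requirement $\rho\le a^\kappa$ and take $\rho=t$, $a=e^{-1/t}$, $\beta=a\rho\sin(1/t)$ and $w=a^2$. The polygon is Hausdorff continuous, by the Slater condition for $t>0$ and because it shrinks to $C(0)=\{0\}$ as $t\downarrow0$. The same argument shows that it has no selection of bounded variation.

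**Example 5.2 (the exponent $(1-\theta)/(1-2\theta)$ cannot be raised).** Let $\theta<1/2$, and use the time interval $[-1,1]$. For $t<0$ put

$$a=e^{-1/t^2},\qquad\rho=a^\kappa,\qquad g=e^{1/t}\sin(1/t),$$

and let these functions vanish for $t\ge0$. They are of class $C^\infty$. Consider the polyhedron with eight constraints

$$C(t)=\big\{x\in\mathbb R^3\,\big|\ x_3=0,\ \ a(t)x_1+g(t)x_2+x_3=0,\ \ |x_1|\le\rho(t),\ \ |x_2|\le\rho(t)\big\}.$$

For $t<0$ it is a segment of a line $\Lambda(t)$ through the origin.

If $x$ has residual $\varepsilon$, its projection $y$ onto $[-\rho,\rho]^2\times\{0\}$ satisfies $\|x-y\|\le2\varepsilon$ and $|ay_1+gy_2|\le4\varepsilon$. For $t\ge0$ the point $y$ is feasible. For $t<0$, solve $ay_1+gy_2=0$ for the coordinate whose coefficient is larger in absolute value, keeping the other coordinate fixed. The resulting point is feasible and lies within $\min\{2\rho,4\varepsilon/a\}\le4\varepsilon^\theta$ of $y$. Thus $(E_\theta)$ holds.

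Let $x(\cdot)$ be the trajectory starting at an endpoint of $C(-1)$. While $\|x\|<\rho$, the last four constraints are inactive, so $\dot x$ is orthogonal to $\Lambda(t)$ and $\|x\|$ is constant. Since $\rho$ is nonincreasing, it follows that $\|x(t)\|\ge\rho(t)$ for all $t$.

Put

$$t_k:=-\frac1{k\pi},\qquad a_k:=a(t_k)=e^{-k^2\pi^2},\qquad v_k:=|\dot g(t_k)|=k^2\pi^2e^{-k\pi},\qquad h_k:=\frac{a_k}{v_k}.$$

Then $g(t_k)=0$ and $|g(t_k+h_k)|/a(t_k+h_k)\to1$. So the angle between $\Lambda(t_k)$ and $\Lambda(t_k+h_k)$ tends to $\pi/4$, and $\|x(t_k+h_k)-x(t_k)\|\ge a_k^\kappa/2$ for large $k$. By Hölder's inequality,

$$\int_{t_k}^{t_k+h_k}\|\dot x\|^p\,dt\ge2^{-p}\,a_k^{1-(1-\kappa)p}\,v_k^{p-1}.$$

The right-hand side tends to infinity whenever $p>1/(1-\kappa)=(1-\theta)/(1-2\theta)$. For such $p$, the trajectory is not of class $W^{1,p}$ in any neighborhood of the interior time $t=0$.

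## 6 Concluding Remarks

Under the uniform error bound $(E_\theta)$, more than $1/\theta$ derivatives of the controls give existence of sweeping trajectories and strong convergence of the catching-up algorithm. With fewer than $1/\theta$ derivatives, existence can fail. For smooth controls in a compact semialgebraic set of nonempty polyhedra, inner semicontinuity takes over the role that PLICQ plays in the existence theory.

Several borderline questions remain open here. We have not decided existence at $s=1/\theta$, Lipschitz continuity at $\theta=1/2$, or integrability of the velocity at $p=(1-\theta)/(1-2\theta)$. The exponent in Theorem 3.3(iii) is shown to be sharp only in the limit $s\to\infty$, and we do not claim that the exponent in (i) is sharp. The constants depend on $n$ and $m$ through the semialgebraic bounds, so the results are finite-dimensional. Finally, necessary optimality conditions under $(E_\theta)$ will need new arguments, because the multipliers representing $\dot x$ through the active normals may be unbounded.
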